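# Design-free consistency of adaptive $S_p$ model selection with a strictly increasing score

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive $S_p$ criterion of Shende and Kashid is known to be consistent for a fixed number of predictors and a regular design. We prove a finite sample consistency theorem for any number $k$ of predictors and any fixed design, with largest leverage $h$. The score must be bounded and strictly increasing, with a polynomially decaying derivative, as the Fair score is. The weights must be bounded above and away from zero, and the errors independent and symmetric with hazard rate bounded below. A penalty and a squared signal of order $\log k+h\log^2k$ per variable then suffice for a projected form of the criterion. They also suffice for the original criterion when the optimal model has $O(\log k)$ variables. Over this class of problems both orders are the smallest possible, the second for every selection rule. The theorem also allows polynomial tails at points of low leverage, and a limited amount of arbitrary outliers at the cost of a larger penalty. It is false for Huber's score.

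**Mathematics Subject Classification (2020).** 62J05, 62F35

**Keywords.** GM-estimator, adaptive $S_p$ statistic, leverage, consistency, concentration of measure

## 1. Introduction

A robust rule for choosing predictors is most needed when the design is irregular, so its guarantees should cover such designs. Consider the model
$$y=X\beta+\varepsilon+\gamma. \tag{1.1}$$
Here $X$ is a fixed nonzero $n\times k$ matrix with rows $x_i'$ and $k\ge2$, $\varepsilon$ is a vector of random errors, and $\gamma$ is a vector of gross errors, zero outside a set $O$. Let $V$ be the column space of $X$. The leverages $h_{ii}$ are the diagonal entries of the orthogonal projection on $V$, and $h=\max_ih_{ii}$.

A model is a set $\alpha$ of $p=|\alpha|$ columns, with span $V_\alpha$ and orthogonal projection $P_\alpha$. The optimal model $\alpha^o$ consists of the relevant columns, and $s=|\alpha^o|$. A model is wrong if it does not contain $\alpha^o$. The search may run over any fixed family of models containing $\alpha^o$. If an intercept is always kept, it is counted in $\alpha^o$.

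Mallows's $C_p$ [11] compares models through least squares fits. Ronchetti and Staudte [16] and Kashid and Kulkarni [6] gave robust versions based on M-estimators. Shende and Kashid [17] used the generalized M (GM) estimator, which solves
$$\sum_{i=1}^n\omega_i\,\psi\Big(\nu_i\frac{y_i-x_i'\hat\beta}{\sigma}\Big)x_i=0. \tag{1.2}$$
Here $\psi$ is the score, $\sigma>0$ is a fixed scale, and the weights $\omega_i,\nu_i$ depend only on the design. They recommend the Schweppe weights $\omega_i=1/\nu_i=\sqrt{1-h_{ii}}$. Let $\hat y$ and $\hat y_\alpha$ be the fitted vectors from the full model and from the columns in $\alpha$. Their adaptive $S_p$ criterion selects the minimizer of
$$AS_p(\alpha)=\frac{\|\hat y-\hat y_\alpha\|^2}{\sigma^2}+C(n,p). \tag{1.3}$$
We also study the projected form
$$AS_p^*(\alpha)=\frac{\|\hat y-P_\alpha\hat y\|^2}{\sigma^2}+C(n,p). \tag{1.4}$$
It needs only one robust fit, and it coincides with (1.3) for least squares. The idea of judging all submodels from the full robust fit goes back to Sommer and Huggins [18].

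Theorem 3.6 of [17] states that $AS_p$ is consistent when $k$ is fixed, $C(n,p)\to\infty$, $C(n,p)=o(n)$, and every wrong model has squared bias of order at least $n$. Its proof takes from fixed-dimensional theory that the fitted vectors of correct models have error $O_p(1)$. It does not treat gross errors.

Machado [10] and Müller and Welsh [13] proved consistency of other robust criteria in fixed dimension. In growing dimension, Kim, Kwon and Choi [7] treated least squares criteria, and Lee, Noh and Park [8] treated quantile regression under regularity conditions on the design. Ndaoud and Tsybakov [14] gave a robust selector for random designs. Two results on M-estimation with a fixed design are closest to our method. D'Orsi, Novikov and Steurer [3] allow very general symmetric errors, but require that $V$ contain no approximately sparse vector. Lei, Bickel and El Karoui [9] allow $k$ proportional to $n$, but assume $\psi'$ bounded away from zero, which excludes bounded scores.

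We remove the assumptions on dimension and design, for bounded strictly increasing scores, bounded weights and symmetric errors with regular tails (Conditions 3.1 and 3.2). In the light-tailed case without gross errors, the penalty and squared signal needed per variable have order
$$\log k+h\log^2k$$
for $AS_p^*$. For $AS_p$ we need the further term $s(1+h\log k)$. The main step is a sub-Gaussian bound for every contrast of the GM-estimator, valid outside a single event of small probability. We know of no earlier bound of this kind for a bounded score and an unrestricted design.

Section 2 gives two designs on which the procedure of [17] fails. Section 3 contains the consistency theorem, and Section 4 the matching lower bounds. Section 5 discusses what remains open.

## 2. The problem

In this section the errors are independent $N(0,1)$, $\sigma=1$ and $\gamma=0$. Every model is fitted with its own Schweppe weights. The optimal model contains only the intercept, so there is no wrong model, and by equivariance we take $\beta=0$. Write $\lambda_1=C(n,2)-C(n,1)$.

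The first example shows that one good leverage point can defeat every penalty allowed in [17]. Thus the regularity used in the proof there is a real restriction.

**Proposition 2.1.** *Let $\psi\not\equiv0$ be odd, nondecreasing, bounded and Lipschitz. Let $k=2$ and $n$ be odd. Let the predictor equal $1$ and $-1$ equally often in the first $n-1$ rows, and equal $n$ in the last row. If $\lambda_1=o(n)$, then $AS_p$ is not consistent.*

**Proof.** Let $b$ bound both $|\psi|$ and its Lipschitz constant. We have $h_{ii}\le2/(n-1)$ for $i<n$, and
$$1-h_{nn}=\{1+(1+n^2)/(n-1)\}^{-1}\le1/n.$$
Let $S_\pm(t)$ be the sum of $\omega_i\psi((\varepsilon_i-t)/\omega_i)$ over the rows with predictor $\pm1$, and let $\mu_\pm$ be the fitted values in these rows. The weighted score $\theta$ of the last row satisfies $|\theta|\le b/\sqrt n$. Equation (1.2) reads
$$S_+(\mu_+)+S_-(\mu_-)+\theta=0,\qquad S_+(\mu_+)-S_-(\mu_-)+n\theta=0.$$
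Hence $|S_\pm(\mu_\pm)|\le b\sqrt n$.

By the central limit theorem, the event $\{S_+(0)\ge2b\sqrt n,\ S_-(0)\le-2b\sqrt n\}$ has positive limiting probability. The functions $S_\pm$ are nonincreasing and $bn$-Lipschitz, so on this event $\mu_+\ge n^{-1/2}$ and $\mu_-\le-n^{-1/2}$. The fitted slope is then at least $n^{-1/2}$, and $\hat y$ has squared distance at least $(n-1)^2/(2n)$ from every constant vector. For large $n$ the full model is preferred. □

The second example has moderate leverages. The failure now comes from the flat tails of Huber's score.

**Proposition 2.2.** *Let $\psi(r)=\max(-c,\min(r,c))$ with $c>0$. There are designs with $k=(n-1)/2$ and $h\le1/2$ on which $AS_p$ is not consistent whenever $\lambda_1=o(\sqrt n)$, whichever solutions of (1.2) are used.*

**Proof.** Let $n=4N+1$ with $N\ge5$. Take $2N$ pairs of rows and one further row, numbered $0$. Put $a_j=2/N$ for $j\le N$ and $a_j=-1/N$ for $j>N$. Let $V$ consist of the vectors $v$ that take a common value $\mu_j$ on pair $j$ and satisfy $v_0=\sum_ja_j\mu_j$. This space contains $\mathbf 1$ and the vector $z$ with $\mu_j=\operatorname{sign}(a_j)$, for which $z_0=3$. Let the columns of $X$ be a basis of $V$ starting with $\mathbf 1,z$. The paired rows have leverage at most $1/2$, and $h_{00}\le5/(2N)$.

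Let $v=\hat y$, with pair values $\mu_j$, and let $\theta$ be the weighted score of row $0$. Write the errors of pair $j$ as $m_j\pm g_j$ with $g_j\ge0$. Their weighted score $\psi_j$ is Huber's function with a constant $c_j\in[c/\sqrt2,c]$. With $t_j=\mu_j-m_j$, equation (1.2) gives
$$\psi_j(g_j-t_j)-\psi_j(g_j+t_j)=-a_j\theta.$$
The left side is odd and nonincreasing in $t_j$. It vanishes for $|t_j|\le(g_j-c_j)_+$ and equals $-2c_j$ for $t_j\ge g_j+c_j$. Since $|a_j\theta|<2c_j$, we get $|t_j|\le g_j+c$. By the law of large numbers, $v'\mathbf 1=O_p(n)$, and $|v_0|\le c'$ with probability tending to one for some constant $c'$.

If also $\varepsilon_0>c'$, then $\theta>0$, so $\operatorname{sign}(a_j)t_j\ge(g_j-c)_+$ for all $j$. Therefore
$$v'z\ge2\sum_j(g_j-c)_++2\sum_j\operatorname{sign}(a_j)m_j-3c'\ge c''n$$
for some $c''>0$, outside an event of vanishing probability.

Write the fits of the models $\{\mathbf 1\}$ and $\{\mathbf 1,z\}$ as $A\mathbf 1$ and $\bar A\mathbf 1+Lz$. These models have bounded regressors and weights $1+O(1/n)$, and $\mathbf 1'z=3$. The usual expansion of convex M-estimators in fixed dimension [5, 15] shows that $\sqrt nA$ and $\sqrt n\bar A$ both equal $\sum_i\psi(\varepsilon_i)/(\pi_c\sqrt n)+o_p(1)$, where $\pi_c=\Pr(|\varepsilon_0|\le c)$. It also gives $\sqrt nL=\sum_iz_i\psi(\varepsilon_i)/(\pi_c\sqrt n)+o_p(1)$. Consequently
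$$\|v-A\mathbf 1\|^2-\|v-\bar A\mathbf 1-Lz\|^2=2Lv'z+o_p(\sqrt n).$$
The event $\{\varepsilon_0>c',\sqrt nL>1\}$ has positive limiting probability. On it the right side is at least $2c''\sqrt n+o_p(\sqrt n)$, so the larger model is preferred. □

Proposition 2.2 applies to five of the six penalties in Table 1 of [17]. A theorem for all designs must therefore restrict both the weights and the score.

## 3. Adaptive $S_p$ for arbitrary designs

Fix constants $b\ge1$ and $q\ge2$. The letters $K,K_0,K_1,K_2$ denote constants depending only on $b$ and $q$, and $K$ may change from line to line. Fix $\delta\in(0,1/2]$ and put
$$\ell=\log(k/\delta),\qquad T=1+h\ell.$$

**Condition 3.1.** The score $\psi$ is odd and continuously differentiable, with
$$b^{-1}(1+|r|)^{-q}\le\psi'(r)\le b(1+|r|)^{-2}. \tag{3.1}$$
The weights $\omega_i,\nu_i$ of the full model and of $\alpha^o$ lie in $[1/b,b]$.

The Fair score $r/(1+|r|/c)$ of [4] satisfies (3.1) with $q=2$, and the pseudo-Huber score with $q=3$. Unit weights are allowed for every design. The Schweppe weights are allowed when $h\le1-b^{-2}$, and for every design if $\omega_i$ is replaced by $\max(\omega_i,1/b)$.

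**Condition 3.2.** We have $\varepsilon_i=\sigma Q_i(Z_i)$, where the $Z_i$ are independent with density $e^{-|z|}/2$, and each $Q_i$ is odd and nondecreasing. There is a fixed, possibly empty, set $\mathcal H$ of rows such that:

(a) for $i\notin\mathcal H$, $Q_i$ is $b$-Lipschitz;

(b) for $i\in\mathcal H$, $\chi\circ Q_i$ is $b$-Lipschitz and $E|Q_i(Z_i)|^q\le b$, where $\chi(t)=\operatorname{sign}(t)\log(1+|t|)$.

For a symmetric density, $Q_i'$ is the reciprocal of the hazard rate of $|\varepsilon_i|/\sigma$. So (a) holds if that rate is at least $1/b$, and it covers normal, logistic and Laplace errors. The Lipschitz requirement in (b) holds if the rate at $t$ is at least $1/(b(1+t))$. Thus (b) covers Student errors with more than $q$ degrees of freedom. The device of writing the errors as Lipschitz images of a standard product measure is taken from [9].

**Condition 3.3.** There is a fixed number $B$ such that $\sum_{i\in O}|v_i|\le B\|v\|$ for all $v\in V$.

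The set $O$ and the values $\gamma_i$ may depend on $\varepsilon$. Without gross errors we take $B=0$. If $|O|\le m$ we may take $B=m\sqrt h$.

For a model $\alpha$ put
$$D_\alpha=\|(I-P_\alpha)X\beta\|/\sigma,\qquad d_\alpha^+=|\alpha\setminus\alpha^o|,\qquad d_\alpha^-=|\alpha^o\setminus\alpha|,\qquad d_\alpha=d_\alpha^++d_\alpha^-.$$

**Condition 3.4.** All increments $C(n,p+1)-C(n,p)$ lie in $[\lambda,\bar\lambda]$ with $\lambda>0$, and every wrong model satisfies
$$D_\alpha^2+\lambda d_\alpha^+\ge4\bar\lambda d_\alpha^-.$$

For example, if $C(n,p)=\lambda p$ and the eigenvalues of $X'X/n$ are at least $c$, it is enough that every relevant coefficient satisfy $\beta_j^2\ge4\lambda\sigma^2/(cn)$.

In the proofs we take $\sigma=1$ and write $\psi_i(r)=\omega_i\psi(\nu_ir)$. After enlarging $b$, each $\psi_i$ satisfies (3.1). Hence $\psi_i$ is $b$-Lipschitz and $|\psi_i|\le b$. With $\varrho(t)=\min(t^2,|t|)$, we also have
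$$w\{\psi_i(r)-\psi_i(r-w)\}\ge\frac{\varrho(w)}{b(2+|r|)^q}. \tag{3.2}$$

We use two published inequalities. The first follows from Maurey's property $(\tau)$ for the exponential measure [12]. If Borel sets $A,\bar A\subset\mathbb R^n$ satisfy $\sum_i\varrho(z_i-\bar z_i)\ge r$ for all $z\in A$ and $\bar z\in\bar A$, then
$$\Pr(Z\in A)\Pr(Z\in\bar A)\le e^{-r/36}. \tag{3.3}$$
The second is the matrix Chernoff bound [19, Theorem 1.1]. If $Y_i$ are independent positive semidefinite matrices of order at most $k$, with $\|Y_i\|\le R$ and $\|\sum_iEY_i\|\le\mu\le t$, then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le k(e\mu/t)^{t/R}. \tag{3.4}$$

Let $W$ be $V$ or $V_{\alpha^o}$, with the corresponding weights. When $\gamma=0$, the error of the fitted vector is the unique $\hat v\in W$ for which $(\psi_i(\varepsilon_i-\hat v_i))_i$ is orthogonal to $W$.

**Proposition 3.5.** *Assume Conditions 3.1 and 3.2. There is a constant $K_1$ with the following property. If $h_{ii}\le1/(K_1T\ell)$ for all $i\in\mathcal H$, then there is a random vector $\tilde v\in W$ such that*
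$$\Pr(|u'\tilde v|\ge t)\le8\exp\{-t^2/(K_1T)\}\qquad\text{for all }\|u\|=1,\ t>0, \tag{3.5}$$
*and, with probability at least $1-K_1\delta$, $\hat v=\tilde v$ and $\max_i|\hat v_i|\le K_1T$.*

**Proof.** We modify the scores at large fitted values and locate the modified fit through a one-dimensional profile. Chatterjee [1] used a different profile in this way for constrained least squares. We then show that the modification is inactive.

*Step 1: modified scores.* Fix $M\ge1$. The constants in Steps 1–4 do not depend on $M$. Put $M_i=M$ for $i\notin\mathcal H$ and $M_i=1$ for $i\in\mathcal H$. Let $[v]_i$ be the point of $[-M_i,M_i]$ nearest to $v$, and define
$$\phi_i(a,v)=\begin{cases}\psi_i(a-v)-(v-[v]_i),&i\notin\mathcal H,\\ \psi_i(a-[v]_i)-(v-[v]_i),&i\in\mathcal H.\end{cases}$$
Each $\phi_i$ is continuous and satisfies $\phi_i(-a,-v)=-\phi_i(a,v)$. In $v$ it decreases strictly from $+\infty$ to $-\infty$. Put $G_i(a,v)=(1+|a|+|v|)^q$ for $i\notin\mathcal H$, and $G_i(a,v)=(1+|a|)^q$ for $i\in\mathcal H$. We claim that
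$$(v-\bar v)\{\phi_i(Q_i(z),v)-\phi_i(Q_i(\bar z),\bar v)\}\le K\varrho(z-\bar z), \tag{3.6}$$
$$(v-\bar v)\{\phi_i(a,\bar v)-\phi_i(a,v)\}\ge\frac{(v-\bar v)^2}{KM\,G_i(a,\bar v)}. \tag{3.7}$$

For (3.6), write $a=Q_i(z)$, $\bar a=Q_i(\bar z)$, $d=a-\bar a$ and $w=v-\bar v$. By symmetry we may assume $w>0$.

If $i\notin\mathcal H$, the left side is at most $w\{\psi_i(a-v)-\psi_i(\bar a-\bar v)\}$. This is positive only if $w<d$, and it is then at most $d\min(bd,2b)$. Since $d\le b|z-\bar z|$, (3.6) follows.

If $i\in\mathcal H$, write $w=w_1+w_2$, where $w_1=[v]_i-[\bar v]_i\in[0,2]$ and $w_2\ge0$. The left side equals $w(\Delta-w_2)$, where $\Delta=\psi_i(a-[v]_i)-\psi_i(\bar a-[\bar v]_i)$. It is positive only if $w_1<d$ and $w_2<\Delta\le\min(2b,bd)$. It is then at most $(2+2b)2b$, which settles the case $|z-\bar z|>1$. By (3.1) it is also at most
$$(1+b)d\,\Delta\le4b(1+b)\,d\int_{\bar a}^a\frac{dt}{(1+|t|)^2}.$$
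If $|z-\bar z|\le1$, then $\chi(a)-\chi(\bar a)\le b$, so $1+|t|$ varies by a factor of at most $e^b$ on $[\bar a,a]$. The last display is then at most $K\{\chi(a)-\chi(\bar a)\}^2\le K(z-\bar z)^2$. This proves (3.6).

For (3.7) with $i\in\mathcal H$, note that $\phi_i$ decreases in $v$ at rate at least $b^{-1}(2+|a|)^{-q}$. For $i\notin\mathcal H$ and $|w|\le4M$, use (3.2) and $\varrho(w)\ge w^2/(4M)$. For $i\notin\mathcal H$ and $|w|>4M$, the term $v-[v]_i$ alone contributes at least $|w|(|w|-2M)\ge w^2/2$.

*Step 2: a comparison identity.* For $a,v\in\mathbb R^n$ write $\phi(a,v)=(\phi_i(a_i,v_i))_i$. Given a subspace $U$, each translate of $U$ contains exactly one $v$ with $\phi(a,v)\perp U$. Indeed, this is the stationarity condition of a strictly convex coercive function. We call $v$ the fit over that translate. It is continuous in $a$.

For $u\notin U$, let $v^t(a)$ be the fit over $tu+U$, and put $f_t(a)=u'\phi(a,v^t(a))$. Since $v^t(a)-v^{\bar t}(\bar a)-(t-\bar t)u\in U$,
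$$(t-\bar t)\{f_t(a)-f_{\bar t}(\bar a)\}=\sum_j\{v_j^t(a)-v_j^{\bar t}(\bar a)\}\{\phi_j(a_j,v_j^t(a))-\phi_j(\bar a_j,v_j^{\bar t}(\bar a))\}. \tag{3.8}$$
Taking $a=\bar a$ shows that $f_t(a)$ is nonincreasing in $t$. By uniqueness, $v^0$ and $f_0$ are odd functions of $a$.

*Step 3: one coordinate.* Let $v$ be the fit over an arbitrary fixed subspace $U_0$, with $a=\varepsilon$. We show that
$$E\,G_i(\varepsilon_i,v_i)\le K\qquad\text{for every }i. \tag{3.9}$$
For $i\in\mathcal H$ this is part of Condition 3.2. Let $i\notin\mathcal H$. Then $\Pr(|\varepsilon_i|>t)\le e^{-t/b}$, so it is enough to prove an exponential tail bound for $v_i$. We may assume that some $u\in U_0$ has $u_i=1$, since otherwise $v_i=0$.

Apply Step 2 with $U=\{w\in U_0:w_i=0\}$, so that $v_i^t=t$. Put $g_t(a)=f_t(a)-\phi_i(a_i,t)$. Cancelling the $i$th term in (3.8) gives the same identity for $g$, with the sum over $j\ne i$. Hence $g_t$ is nonincreasing in $t$, and $g_0$ is odd.

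Let $\tau=v_i$. Then $v=v^\tau(\varepsilon)$ and $f_\tau(\varepsilon)=0$. If $\tau\ge t\ge2$ and $\varepsilon_i\le t/2$, then
$$g_t(\varepsilon)\ge g_\tau(\varepsilon)=-\phi_i(\varepsilon_i,\tau)\ge\psi_i(\tau-\varepsilon_i)\ge\psi_i(1)\ge c_0,$$
where $c_0=1/(2^qb)$. Write $Q(z)=(Q_j(z_j))_j$, and consider the sets $A=\{z:g_t(Q(z))\ge c_0\}$ and $\bar A=\{z:g_0(Q(z))\le0\}$. By the identity for $g$ and (3.6),
$$c_0t\le K\sum_j\varrho(z_j-\bar z_j)\qquad(z\in A,\ \bar z\in\bar A).$$
By oddness, $\bar A$ has probability at least $1/2$. Now (3.3) gives
$$\Pr(v_i\ge t)\le2e^{-t/K}+e^{-t/(2b)}\qquad(t\ge2).$$
The variable $v_i$ is symmetric, so (3.9) follows.

*Step 4: any direction.* Let $\tilde v$ be the fit over $W$ with $a=\varepsilon$. Take a unit vector $u\in W$ and apply Step 2 with $U=W\cap u^\perp$. For $t>0$ put $w=v^t(\varepsilon)-v^0(\varepsilon)$ and $G_i=G_i(\varepsilon_i,v_i^0(\varepsilon))$. Since $u'w=t$, (3.8), (3.7) and the Cauchy–Schwarz inequality give
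$$t\{f_0(\varepsilon)-f_t(\varepsilon)\}\ge\frac1{KM}\sum_i\frac{w_i^2}{G_i}\ge\frac{t^2}{KM\sum_iu_i^2G_i}.$$
By (3.9) and Markov's inequality, $\sum_iu_i^2G_i\le K$ with probability at least $3/4$. Also $f_0(\varepsilon)\le0$ with probability at least $1/2$. So, for a suitable $K$, the set $\bar A=\{z:f_t(Q(z))\le-t/(KM)\}$ has probability at least $1/4$.

With $\tau=u'\tilde v$ we have $f_\tau(\varepsilon)=0$. Hence $\tau\ge2t$ implies that $Z$ lies in $A=\{z:f_{2t}(Q(z))\ge0\}$. By (3.8) and (3.6), $\sum_j\varrho(z_j-\bar z_j)\ge t^2/(KM)$ for all $z\in A$ and $\bar z\in\bar A$. Applying (3.3), and then replacing $u$ by $-u$, we obtain a constant $\kappa\ge1$, depending only on $b$ and $q$, such that
$$\Pr(|u'\tilde v|\ge t)\le8\exp\{-t^2/(\kappa M)\}. \tag{3.10}$$
By projection on $W$, this holds for every unit vector $u$.

*Step 5: the modification is inactive.* Take $M=4\kappa T$ and $K_1=64\kappa^2$. Then (3.10) gives (3.5). The projection of the $i$th coordinate vector on $W$ has squared norm at most $h_{ii}$. Thus $\tilde v_i=0$ if $h_{ii}=0$, and otherwise
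$$\Pr(|\tilde v_i|>M_i)\le8e^{-\xi_i},\qquad \xi_i=M_i^2/(\kappa Mh_{ii}).$$
We have $\xi_i=4T/h_{ii}$ for $i\notin\mathcal H$, and $\xi_i=1/(4\kappa^2Th_{ii})$ for $i\in\mathcal H$. In both cases $\xi_i\ge4\ell$ and $1/\xi_i\le4\kappa^2Th_{ii}$. Therefore
$$e^{-\xi_i}\le e^{-2\ell}\,\frac2{\xi_i}\le8\kappa^2Th_{ii}e^{-2\ell}.$$
Since $\sum_ih_{ii}\le k$ and $T\le e^\ell$, with probability at least $1-64\kappa^2\delta$ we have $|\tilde v_i|\le M_i$ for all $i$. On this event $\phi_i(\varepsilon_i,\tilde v_i)=\psi_i(\varepsilon_i-\tilde v_i)$ for all $i$, so $\tilde v=\hat v$. □

The next proposition accounts for the gross errors.

**Proposition 3.6.** *Assume Condition 3.3 and the hypotheses of Proposition 3.5. There is a constant $K_2$ such that, if $K_2\sqrt h\,T^qB\le1$, then with probability at least $1-K\delta$ the fitted vector over $W$ equals $X\beta+\tilde v+w$, with $\|w\|\le K_2T^qB$.*

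**Proof.** Let $J=\{i:|\varepsilon_i|>K'T\}$, where $K'$ is a large constant depending only on $b$ and $q$. Let $\zeta_i'$ be the rows of a matrix whose columns are an orthonormal basis of $W$. Then $\sum_i\zeta_i\zeta_i'=I$ and $\|\zeta_i\|^2\le h_{ii}$. Apply (3.4) with $Y_i=1_{\{i\in J\}}\zeta_i\zeta_i'$ and $t=1/4$, separately to the two kinds of rows.

- For $i\notin\mathcal H$, take $R=h$ and $\mu=e^{-K'T/b}$. For large $K'$ we have $4e\mu\le e^{-4T}$, and the bound is at most $ke^{-T/h}\le\delta$.
- For $i\in\mathcal H$, take $R=1/(4\ell)$ and $\mu=b/K'^q$. For large $K'$ we have $4e\mu\le e^{-1}$, and the bound is at most $ke^{-\ell}=\delta$.

So with probability at least $1-2\delta$, $\sum_{i\notin J}w_i^2\ge\|w\|^2/2$ for every $w\in W$. Work on this event and on that of Proposition 3.5. Then $r_i=\varepsilon_i-\hat v_i$ satisfies $|r_i|\le KT$ for $i\notin J$.

Write the fitted vector as $X\beta+\hat v+w$. The estimating equations with and without $\gamma$ give
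$$\sum_iw_i\{\psi_i(r_i)-\psi_i(r_i-w_i)\}=\sum_{i\in O}w_i\{\psi_i(r_i+\gamma_i-w_i)-\psi_i(r_i-w_i)\}\le2bB\|w\|.$$
By (3.2) and $|w_i|\le\sqrt h\|w\|$, the left side is at least $\|w\|^2/\{KT^q(1+\sqrt h\|w\|)\}$. Thus $\|w\|\le KT^qB(1+\sqrt h\|w\|)$, and we take $K_2$ to be twice this $K$. □

The last ingredient is deterministic. It uses nothing about the fits of models other than $\alpha^o$, except that $\hat y_\alpha\in V_\alpha$. Put $\eta=\hat y-X\beta$ and $\eta^o=\hat y_{\alpha^o}-X\beta$. For $\alpha\ne\alpha^o$, let $F_\alpha$ be spanned by $(I-P_\alpha)X\beta$ and the orthogonal complement of $V_{\alpha^o}$ in $V_{\alpha\cup\alpha^o}$. This subspace is nonrandom and has dimension at most $d_\alpha^++1\le2d_\alpha$.

**Proposition 3.7.** *Put $R_0=0$ for $AS_p^*$, and $R_0=\|P_{\alpha^o}\eta-\eta^o\|^2$ for $AS_p$. Suppose that Condition 3.4 holds and that*
$$3\|P_{F_\alpha}\eta\|^2+R_0\le\lambda d_\alpha/2\qquad\text{for all }\alpha\ne\alpha^o. \tag{3.11}$$
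*Then $\alpha^o$ is the unique minimizer of the criterion.*

**Proof.** By Pythagoras' theorem, $AS_p(\alpha)\ge AS_p^*(\alpha)$ and $AS_p(\alpha^o)=AS_p^*(\alpha^o)+\|P_{\alpha^o}\eta-\eta^o\|^2$. Next,
$$\begin{aligned}\|(I-P_\alpha)\hat y\|^2-\|(I-P_{\alpha^o})\hat y\|^2&=D_\alpha^2+2\eta'(I-P_\alpha)X\beta+\|P_{\alpha^o}\eta\|^2-\|P_\alpha\eta\|^2\\&\ge D_\alpha^2-2D_\alpha\|P_{F_\alpha}\eta\|-\|P_{F_\alpha}\eta\|^2\\&\ge D_\alpha^2/2-3\|P_{F_\alpha}\eta\|^2,\end{aligned}$$
where we used $\|P_\alpha\eta\|\le\|P_{\alpha\cup\alpha^o}\eta\|$. Also $C(n,|\alpha|)-C(n,s)\ge\lambda d_\alpha^+-\bar\lambda d_\alpha^-$. By (3.11), the criterion at $\alpha$ exceeds its value at $\alpha^o$ by at least
$$\tfrac12\big(D_\alpha^2+\lambda d_\alpha^+-3\bar\lambda d_\alpha^-\big).$$
If $d_\alpha^-=0$, this is positive because $d_\alpha^+\ge1$. Otherwise it is positive by Condition 3.4. □

For fixed $k$ and any score, (3.11) holds with probability tending to one if $\lambda\to\infty$ and $\eta,\eta^o$ are $O_p(1)$. This recovers Theorem 3.6 of [17], with its growth condition placed on the increments of the penalty, as the last step of its proof requires. We now dispense with these assumptions on $k$, $\eta$ and $\eta^o$.

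**Theorem 3.8 (Consistency property).** *There is a constant $K_0$, depending only on $b$ and $q$, such that the following holds for all $n$, $k$, $X$, $\beta$ and $\delta\in(0,1/2]$. Assume Conditions 3.1–3.4, and suppose that*
$$h_{ii}\le\frac1{K_0T\ell}\quad(i\in\mathcal H),\qquad K_0\sqrt h\,T^qB\le1, \tag{3.12}$$
$$\lambda\ge K_0\,(\ell+h\ell^2+T^{2q}B^2). \tag{3.13}$$
*Then $\alpha^o$ is the unique minimizer of $AS_p^*$ with probability at least $1-K_0\delta$. If also $\lambda\ge K_0Ts$, the same holds for $AS_p$.*

When $\mathcal H$ is empty and $\gamma=0$, (3.12) imposes no restriction.

**Proof.** Apply Propositions 3.5 and 3.6 to $V$ and to $V_{\alpha^o}$. With probability at least $1-K\delta$,
$$\eta=\tilde v+w,\qquad\eta^o=\tilde v^o+w^o,\qquad\|w\|+\|w^o\|\le KT^qB,$$
where $\tilde v$ and $\tilde v^o$ satisfy (3.5).

Let $F$ be a fixed subspace of dimension at most $d$. Its unit sphere has a $1/2$-net of at most $5^d$ points, and $\|P_F\tilde v\|$ is at most twice the largest value of $|u'\tilde v|$ on the net. Hence, for $x>0$,
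$$\Pr\{\|P_F\tilde v\|^2>KT(d+x)\}\le8e^{-x}, \tag{3.14}$$
and likewise for $\tilde v^o$.

Use (3.14) with $F=F_\alpha$ and $x=d_\alpha\ell$. At most $k^d$ models have $d_\alpha=d$, so the total failure probability is at most $8\sum_{d\ge1}\delta^d\le16\delta$. Outside these events, since $\ell\ge1$ and $T\ell=\ell+h\ell^2$,
$$3\|P_{F_\alpha}\eta\|^2\le K(T\ell\,d_\alpha+T^{2q}B^2)\le\lambda d_\alpha/4\qquad\text{for all }\alpha\ne\alpha^o,$$
provided $K_0$ is large enough. Proposition 3.7 now gives the claim for $AS_p^*$.

For $AS_p$, use (3.14) also with $F=V_{\alpha^o}$ and $x=\ell$, for both $\tilde v$ and $\tilde v^o$. Outside a further event of probability at most $16\delta$,
$$R_0\le K\{T(s+\ell)+T^{2q}B^2\}\le\lambda/4.$$
Proposition 3.7 applies again. □

**Corollary 3.9.** *Consider a sequence of problems satisfying Conditions 3.1, 3.2 and 3.4 with fixed $b$ and $q$.*

(i) *Let $\mathcal H$ be empty and $\gamma=0$, with arbitrary designs. If $k\to\infty$ and $\lambda\ge K(\log k+h\log^2k)$ for a large enough $K$, then $AS_p^*$ is consistent. So is $AS_p$ if also $\lambda\ge Ks(1+h\log k)$. If $k$ is fixed, both are consistent as soon as $\lambda\to\infty$.*

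(ii) *Let $k$ be fixed and $h=O(1/n)$, and let $\mathcal H$ be arbitrary. Let at most $m=o(n)$ responses be replaced by arbitrary values. If $\lambda=o(n)$ and $\lambda/(1+m^2/n)\to\infty$, both criteria are consistent.*

**Proof.** In (i), take $\delta=1/k$ if $k\to\infty$, and $\ell=\lambda^{1/3}$ if $k$ is fixed. In (ii), take $\ell=\lambda^{1/2}$ and $B=m\sqrt h$. Then $h\ell\to0$, $\sqrt hB\to0$ and $B^2=O(m^2/n)$. □

**Remark 3.10.** Bad leverage points can be handled by reweighting the rows. For any $X$ and $a\in(0,1]$, Cohen et al. [2, Lemma 1] give numbers $g_i\in[0,1]$, all but at most $k/a$ equal to one, such that the matrix with rows $g_ix_i'$ has leverages at most $a$. The errors $g_i\varepsilon_i$ still satisfy Condition 3.2.

Take $a=1/(K\max(\ell,m))$ with $K$ large, and apply Theorem 3.8 with unit weights to the data $(g_iy_i,g_ix_i)$. Then (3.12) holds even if every row is in $\mathcal H$ and any $m$ responses are arbitrary. For $AS_p^*$, a penalty $\lambda\ge K(\ell+m)$ suffices. The price is that Condition 3.4 must hold for the reweighted design.

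## 4. Performance of the criterion

We show that the order $\Gamma=\log k+h\log^2k$ in Corollary 3.9(i) cannot be reduced. Take the one-way layout with $k$ groups of $N\ge2$ observations, the columns of $X$ being the group indicators. Then $h=1/N$. Let $\sigma=1$ and $\gamma=0$, and let the errors be standard Laplace, so that Condition 3.2(a) holds. Define $\theta>0$ by $N\theta^2=\Gamma/32$.

**Proposition 4.1.**

(i) *Let $\Pr_j$ be the law of the data when $\beta_j=\theta$ and all other coefficients vanish. Every wrong model then has $D_\alpha^2=\Gamma/32$, and every selection rule $\hat\alpha$ satisfies*
$$\min_j\Pr\nolimits_j(\hat\alpha=\{j\})\le\frac14+\frac{\log2}{\log k}.$$

(ii) *Let $\psi$ satisfy (3.1), with unit or Schweppe weights, and let $\alpha^o=\{1\}$ with any signal strength. If $C(n,2)-C(n,1)<\Gamma/32$, an all-subsets search with either criterion selects $\alpha^o$ with probability at most $\exp\{-(k-1)/(4\sqrt k)\}$.*

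**Proof.** Shifting one group by $\theta$ gives the Kullback–Leibler divergence
$$\Delta=N(\theta+e^{-\theta}-1)\le\min(N\theta^2/2,\,N\theta)=\min\big(\Gamma/64,\sqrt{\Gamma/(32h)}\big).$$
If $h\log k\le1$, then $\Gamma\le2\log k$. Otherwise $\Gamma\le2h\log^2k$. In both cases $\Delta\le(\log k)/4$.

(i) The value of $D_\alpha$ follows from the orthogonality of the columns. If $j$ is uniformly distributed, its mutual information with the data is at most $\Delta$. Fano's inequality gives the bound.

(ii) In every model containing $j$, the fitted value of group $j$ is the same location estimate $\hat\mu_j$. Both criteria therefore equal $N\sum_{j\notin\alpha}\hat\mu_j^2+C(n,|\alpha|)$, and $\{1,j\}$ is preferred to $\{1\}$ whenever $\hat\mu_j\ge\theta$.

For $j\ge2$, let $\pi=\Pr(\hat\mu_j\ge\theta)$. The estimate is odd and translation equivariant, so this event has probability at least $1/2$ after the group is shifted by $\theta$. The data processing inequality gives $\Delta\ge\frac12\log(1/\pi)-\log2$. Hence $\pi\ge e^{-2\Delta}/4\ge1/(4\sqrt k)$. The groups are independent, and the claim follows. □

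Thus, over the problems covered by Corollary 3.9(i), $AS_p^*$ attains the minimax order of signal strength at every leverage level $h=1/N$, $N\ge2$. The same is true of $AS_p$ when $s=O(\log k)$. Leverage does not change the order while $h=O(1/\log k)$, and it multiplies the order by $h\log k$ beyond that point.

## 5. Discussion

For a strictly increasing bounded score, bounded weights and the symmetric errors of Condition 3.2(a), adaptive $S_p$ selection needs neither a fixed dimension nor a regular design. The choice of score matters. On the design of Proposition 2.2, Huber's score fails for every penalty $o(\sqrt n)$, while the Fair score succeeds with a penalty of order $\log^2n$.

Several questions remain open. We have not shown that the term $Ts$ is necessary for the original criterion, nor that the dependence on $B$ is optimal. The constants are not explicit enough to calibrate a penalty in small samples. The theorem does not cover asymmetric errors, redescending scores, or a scale in (1.2) estimated from the same data.
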